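\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{open}[theorem]{Open Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Mon}{\mathrm{Mon}}
\DeclareMathOperator{\spn}{span}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{Slow Exact Convergence of Gaussian Bayesian Learning in Almost Complete Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $N$ Bayesian agents holds an independent, unit variance Gaussian measurement of an unknown number, and repeatedly announces its posterior mean to its neighbors in a network. Mossel, Olsman and Tamuz proved that the agents reach the exact average of the measurements within $2N\cdot D$ iterations, where $D$ is the diameter. They asked whether $O(N/d^*)$ iterations always suffice, where $d^*$ is the minimal degree.

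We show that no function of $N/d^*$ suffices: for every fixed $\varepsilon>0$ there are networks with $d^*\ge(1-\varepsilon)N$ on which exact convergence takes a number of iterations linear in $N$. More generally, we determine the worst case for dense networks up to a constant factor. If every agent is linked to all but at most $m$ of the others, where $1\le m<N/2$, then the worst-case convergence time is $\Theta(1+m^2/N)$. We also bound the error at intermediate times, and show that the convergence time is unbounded even on almost complete arc-transitive graphs.
\end{abstract}

\section{Introduction}
We ask how long rational agents need in order to pool their information when nearly every pair of them communicates directly.

Our setting is the Gaussian model of DeMarzo, Vayanos and Zwiebel~\cite{DVZ} and of Mossel, Olsman and Tamuz~\cite{MOT}. On every connected network the agents in this model arrive at the average of all $N$ private signals. The argument of~\cite{DVZ} bounds the number of iterations by $N^2$, and~\cite{MOT} gives the bound $2N\cdot D$, where $D$ is the diameter. The only lower bound proved in~\cite{MOT} is $D$, which is shown there to be attained by trees and by distance-transitive graphs. In simulations on $d$-regular graphs those authors observed about $N/d$ iterations, with every neighbor supplying a new dimension of information at every step. This led them to ask whether $O(N/d^*)$ iterations suffice on all graphs of minimal degree $d^*$~\cite[Sec.~V]{MOT}.

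A positive answer would mean that a bounded number of iterations is enough when everyone observes $99\%$ of the population. We construct such networks on which $\Omega(N)$ iterations are needed, so that the bound $2N\cdot D$ is tight up to a constant even for them. We also prove a new upper bound, which matches the construction for all $d^*\ge N/2$. The delay in our networks is caused by an excess of links. They have spanning trees of diameter at most four, and on such a tree the same agents would finish in four steps.

Related lower bounds are of two kinds. In the first, one designs the agents' \emph{information}. Geanakoplos and Polemarchakis~\cite{GP} give two agents interleaved partitions, which makes their dialogue arbitrarily long. Kearns, Roth and Ryu~\cite{KRR} and Bateni et al.~\cite{BHHJT} use chains of correlated Gaussian features to bound the depth needed for linear prediction on acyclic networks. In the second kind, one designs only the \emph{graph}. Hendrickx, Jungers, Olshevsky and Vankeerberghen~\cite{HJOV} give a graph of diameter two on which memoryless linear averaging, with freely chosen weights, needs three steps.

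Our result is of the second kind, since the signals are independent and identically distributed. We use the graph to produce, within two iterations, a chain like those of the first kind. The way in which we encode linear equations in a graph is borrowed from parity check codes~\cite{Tanner}. The final step, in which a tridiagonal matrix admits one new coordinate per iteration, is a standard device in lower bounds for first order optimization~\cite{Nesterov}.

\subsection{Model}
The agents are the vertices of a connected undirected graph $G=(V,E)$, which is known to all of them, and $N=|V|$. We write $\Gamma(v)$ for the set consisting of $v$ and its neighbors. We say that $v$ \emph{misses} the agents in $M(v)=V\setminus\Gamma(v)$.

The state $\theta\in\R$ has the improper uniform prior. Given $\theta$, the private signals $S_v$ are independent Gaussians with mean $\theta$ and variance one. At time $t=0,1,\ldots$ agent $v$ announces
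\[
X_v(t)=\mathbb{E}\bigl[\theta \bigm| S_v,\ \{X_w(t'):w\in\Gamma(v),\,t'<t\}\bigr].
\]
We use one fact from~\cite[Sec.~II]{MOT}: $X_v(t)$ is the unbiased linear combination of $v$'s observations that has the least variance. In particular, it is a linear combination of the signals, with coefficients that depend only on $G$.

The \emph{convergence time} $T(G)$ is the first $t$ at which every $X_v(t)$ is the combination $\frac1N\sum_w S_w$. We measure the error at earlier times by the \emph{deficit}
\[
\Delta_v(t)=N-\frac{1}{\mathrm{Var}(X_v(t)\mid\theta)},
\]
which is the precision that $v$ still lacks.

For an integer $1\le m<N/2$, let $T^*(N,m)$ be the maximum of $T(G)$ over graphs on $N$ agents in which each agent misses at most $m$ others. In such a graph any two sets $\Gamma(v)$ intersect, and so $D\le2$.

\section{Results}
Our results are as follows.

\textbf{Worst-Case Convergence Time.} For all $1\le m<N/2$,
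\[
\max\Bigl\{2,\frac{m^2}{2200N}\Bigr\}\le T^*(N,m)\le 2+\frac{10m^2}{N}
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). Thus a bounded convergence time is guaranteed exactly when $m=O(\sqrt N)$. For fixed $0<\varepsilon<1/2$, the choice $m=\lfloor\varepsilon N\rfloor-1$ gives graphs with $d^*\ge(1-\varepsilon)N$ and $T=\Omega(\varepsilon^2N)$. This answers the question of~\cite{MOT} in the negative.

\textbf{Decay of the Error.} For $1\le m<N/2$ and $t\ge1$, the average deficit is at most $m\,(m/(N-m))^{2(t-1)}$ (Theorem~\ref{thm:decay}). So when $m/N$ is small the estimates become accurate quickly, and it is exact convergence that is slow. The base of this exponential is correct up to a constant factor: in our networks every deficit is at least $(m/(28N))^{2t}$ for $2\le t\le m^2/(2200N)$ (Theorem~\ref{thm:lower}).

\textbf{Symmetry.} There are arc-transitive graphs of diameter two and degree $(1-o(1))N$ with $T\ge N^{1/(3\ln\ln N)}$ (Theorem~\ref{thm:sym}). Hence the bound $O(N/d^*)$ also fails for regular graphs, and diameter convergence does not extend from distance-transitive to arc-transitive graphs.

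The upper bounds are proved in the rest of this section.

\subsection{The agents' residuals}
Identify a linear combination of the signals with its vector of coefficients in $\R^V$, so that covariance becomes the standard inner product. Let $e_v$ be the vector corresponding to $S_v$, let $\one_A$ be the indicator of $A\subseteq V$, and let $\one=\one_V$.

Let $W_v(t)\subseteq\R^V$ be the span of the observations on which $X_v(t)$ is based, and let $Y$ be the orthogonal projection of $\one$ onto it. A vector $y\in W_v(t)$ is unbiased when $\ip{y}{Y}=\ip{y}{\one}=1$. The shortest such vector is $X_v(t)=Y/\|Y\|^2$, whose variance is $1/\|Y\|^2$.

We call $r_v(t)=\one-Y$ the \emph{residual} of $v$. It is the projection of $\one$ onto $W_v(t)^\perp$, and $\Delta_v(t)=\|r_v(t)\|^2$. The process is given by $W_v(0)=\spn\{e_v\}$ and
\[
W_v(t+1)=W_v(t)+\spn\{\one-r_w(t):w\in\Gamma(v)\},
\]
and $T(G)$ is the first time at which all residuals are zero.

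The vector $r_v(t)$ always vanishes at $v$. For $t\ge1$ it is supported on $M(v)$, and $r_v(1)=\one_{M(v)}$. If $w\in\Gamma(v)$ and $t'<t$, then $r_v(t)$ is orthogonal to $\one-r_w(t')$. Therefore
\begin{align}
\ip{r_v(t)}{r_w(t')}&=\ip{r_v(t)}{\one}=\Delta_v(t),\label{eq:ip}\\
\|r_w(t')-r_v(t)\|^2&=\Delta_w(t')-\Delta_v(t).\label{eq:pyth}
\end{align}

\subsection{Convergence in $O(1+m^2/N)$ iterations}
The argument of~\cite{MOT} charges each improvement of an agent to a dimension of its memory. We charge improvements to a much smaller space, spanned by the signals that two neighbors both miss. We begin with a version of the lemma behind the $2N\cdot D$ bound.

\begin{lemma}\label{lem:progress}
If $r_w(t)\ne0$, then $\Delta_v(t+2D)<\Delta_w(t)$ for every agent $v$.
\end{lemma}
\begin{proof}
Choose an agent $x$ at which $r_w(t)$ is not zero. Choose $v_0,\ldots,v_{2D}$ with $v_{i+1}\in\Gamma(v_i)$, $v_0=w$, $v_D=x$ and $v_{2D}=v$. By~\eqref{eq:pyth} the sequence $\Delta_{v_i}(t+i)$ is nonincreasing. If it were constant, then~\eqref{eq:pyth} would give $r_w(t)=r_x(t+D)$. This is impossible, since the latter vector vanishes at $x$.
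\end{proof}

\begin{lemma}\label{lem:rank}
Let $v$ and $w$ be neighbors in a graph of diameter $D$, and let $s=|M(v)\cap M(w)|$. Then
\[
r_w\bigl(2+(2D+1)s\bigr)=0.
\]
\end{lemma}
\begin{proof}
Put $t_i=1+(2D+1)i$, and suppose that $r_w(t_s+1)\ne0$. Then all the earlier residuals of $w$ are nonzero as well. For $0\le i,j\le s$ define
\[
R_{ij}=\ip{r_v(t_i)-r_v(t_{i+1})}{r_w(t_j+1)}.
\]
Only the $s$ coordinates in $M(v)\cap M(w)$ contribute to these inner products, so $R$ has rank at most $s$.

If $j>i$, then by~\eqref{eq:ip} both terms of $R_{ij}$ equal $\Delta_w(t_j+1)$, and so $R_{ij}=0$. On the diagonal,~\eqref{eq:ip} and Lemma~\ref{lem:progress} give
\[
R_{ii}=\Delta_w(t_i+1)-\Delta_v(t_i+1+2D)>0.
\]
Thus $R$ is triangular and has rank $s+1$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:upper}
If $1\le m<N/2$, then $T^*(N,m)\le 2+10m^2/N$. If also $m^2<N-1$, then $T^*(N,m)\le2$.
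\end{theorem}
\begin{proof}
Fix $w$. Each $x\in M(w)$ misses $w$, and so misses at most $m-1$ neighbors of $w$. Hence the sum of $|M(v)\cap M(w)|$ over the neighbors $v$ of $w$ is at most $m(m-1)$. For some neighbor, therefore,
\[
|M(v)\cap M(w)|\le\frac{m(m-1)}{N-1-m}\le\frac{2m(m-1)}{N-1}\le\frac{2m^2}{N}.
\]
Now apply Lemma~\ref{lem:rank} with $D\le2$. If $m^2<N-1$, then the first fraction is less than one, and the lemma applies with $s=0$.
\end{proof}

\subsection{Decay of the error}
\begin{theorem}\label{thm:decay}
If every agent misses at most $m$ others, where $1\le m<N/2$, then for all $t\ge1$
\[
\frac1N\sum_v\Delta_v(t)\le m\Bigl(\frac{m}{N-m}\Bigr)^{2(t-1)}.
\]
\end{theorem}
\begin{proof}
For $t=1$ this holds because $\Delta_v(1)=|M(v)|$. Let $t\ge1$. The space $W_v(t+1)$ contains the average of the vectors $\one-r_w(t)$ over $w\in\Gamma(v)$, and it contains every vector supported on $\Gamma(v)$. Since $\Delta_v(t+1)$ is the squared distance from $\one$ to this space,
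\begin{align*}
\Delta_v(t+1)&\le\sum_{x\in M(v)}\Bigl(\frac1{|\Gamma(v)|}\sum_{w\in\Gamma(v)}r_w(t)_x\Bigr)^2\\
&\le\frac{m}{(N-m)^2}\sum_{x\in M(v)}\sum_{w\in V}r_w(t)_x^2.
\end{align*}
The second line follows from the Cauchy--Schwarz inequality, as $r_w(t)_x=0$ unless $w\in M(x)$. When we sum over $v$, each $x$ is counted at most $m$ times. So each iteration multiplies the total deficit by at most $m^2/(N-m)^2$.
\end{proof}

\section{Slow Convergence}
We arrange the agents in a grid, in which each of them sees essentially everything outside its own row and column. We then delete a few edges, so that the estimates announced at time one reveal a chosen family of sums of signals. What remains relevant and unknown to an agent is described by $n+2$ parameters. From then on, all of its neighbors outside its own group convey the same information about these parameters, and the residual advances by only one parameter per iteration.

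\subsection{The network}
Fix integers $q\ge7$, $n\ge2$ and $N\ge176q^2n$. Divide the agents into $4q^2$ \emph{groups}, whose sizes differ by at most one. Each group has at least $44n$ agents. Index the groups by $g=(i,j)\in\Z_{2q}^2$. The \emph{cell} of $g$ is $(i\bmod q,\,j\bmod q)\in\Z_q^2$, so that each cell consists of four groups. Two cells are \emph{linked} if they differ in both coordinates, and two groups are linked if their cells are.

Let $G_0$ be the graph in which two agents are adjacent if they lie in the same group or in linked groups. Write $\Gamma_0(g)$ for the union of $g$ and the groups linked to it.

To each group $g=(i,j)$ we attach $2n-1$ formal \emph{variables} $\xi_1(g),\ldots,\xi_n(g),\eta_1(g),\ldots,\eta_{n-1}(g)$, and $2n-1$ \emph{equations}:
\begin{equation}\label{eq:system}
\begin{aligned}
\xi_a(i,j)-\xi_a(i,j+1)&=0 &&(a\text{ odd}),\\
\xi_a(i,j)-\xi_a(i+1,j)&=0 &&(a\text{ even}),\\
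\xi_a(g)+\xi_{a+1}(g)-\eta_a(g)&=0 &&(a<n).
\end{aligned}
\end{equation}

The agents of $g$ have three roles. One of them is the \emph{free agent}. Each variable of $g$ has its own \emph{carriers}, two positive and two negative, except that $\xi_1(g)$ has three positive carriers and two negative ones. All the remaining agents are \emph{monitors}, and we denote the set of them by $\Mon(g)$.

The \emph{tests} of $g$ are the following sets of agents.
\begin{enumerate}
\item Each pair formed by a positive and a negative carrier of the same variable of $g$.
\item For each equation of $g$, two disjoint sets. Each is formed by choosing one carrier for every variable in the equation, with the sign that the variable has in~\eqref{eq:system}.
\item The set $\Mon(g)$.
\item The empty set.
\end{enumerate}
There are $(8n-2)+(4n-2)+2=12n-2$ tests of $g$.

Every monitor $w$ is assigned one test $Z(w)$. Each test of $g$ is assigned to one monitor in each of the three groups $g+(h,h)$, $h\in\{2,3,4\}$. There are enough monitors, since a group needs only
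\[
1+(8n-3)+3(12n-2)<44n
\]
agents. Any monitors left over are assigned the empty set.

\emph{The graph $G$ is obtained from $G_0$ by deleting, for every monitor $w$, the edges between $w$ and $Z(w)$.}

A test of $g$ lies in the groups $g$, $g+(0,1)$ and $g+(1,0)$, which are all linked to $g+(h,h)$. So every member of $Z(w)$ lies in a group linked to that of $w$, and each group remains a clique in $G$. Free agents lose no edges.

A monitor $w$ in group $g$ belongs to just one test, namely $\Mon(g)$. It therefore loses its edges to $Z(w)$ and to the set $\Lambda(g)$ of the three monitors that are assigned $\Mon(g)$. These two sets are disjoint. Indeed, $\Lambda(g)$ consists of monitors in the groups $g+(h,h)$, any monitor in $Z(w)$ lies in a group $g-(h',h')$, and $0<h+h'\le8<2q$. Thus
\begin{equation}\label{eq:monitor}
\Gamma_0(g)\setminus\Lambda(g)=\Gamma(w)\sqcup Z(w)\qquad(w\in\Mon(g)).
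\end{equation}

\begin{lemma}\label{lem:degree}
Every agent of $G$ misses at most $3N/q$ others.
\end{lemma}
\begin{proof}
Let $L$ be the largest size of a group, so that $88\le L\le 3N/(8q^2)$. In $G_0$ an agent misses $4(2q-1)-1=8q-5$ groups. A monitor loses at most $L+3$ further neighbors. A variable occurs in at most four equations, so a carrier lies in at most seven tests and loses at most $21$ neighbors. In all cases the total is at most $8qL\le3N/q$.
\end{proof}

\subsection{The first two iterations}
For $\phi\in\R^V$ and $A\subseteq V$ write $\phi(A)=\sum_{x\in A}\phi_x$. The space $W_v(2)$ is spanned by the vectors $e_w$ and $\one_{\Gamma(w)}$ with $w\in\Gamma(v)$. Its orthogonal complement is therefore
\[
U_v=\{\phi:\ \phi_w=\phi(\Gamma(w))=0\text{ for all }w\in\Gamma(v)\}.
\]
We first show that the monitors reveal the sums over their tests.

\begin{lemma}\label{lem:tests}
Let $\phi\in U_v$ and let $Z$ be a test. Then $\phi(Z)=0$, except possibly when $Z$ is of the second type and contains $v$.
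\end{lemma}
\begin{proof}
A test of the first or third type that contains $v$ lies within the group of $v$, on which $\phi$ vanishes. So we may assume that $v\notin Z$.

Let $Z$ be a test of $g$, and put $g_h=g+(h,h)$. Call $h\in\{2,3,4\}$ \emph{blocked} if $g_h$ is not linked to the group of $v$, or if $v$ is a monitor with $Z(v)=\Mon(g_h)$. The cells of $g_2,g_3,g_4$ are distinct and lie on one diagonal $\{(\rho,\kappa):\rho-\kappa=\text{const}\}$ of $\Z_q^2$. The monitors that are assigned the tests $\Mon(g_h)$ lie on the same diagonal.

If the cell of $v$ is off this diagonal, then only the first condition can hold. It holds at most twice, once for each coordinate. If the cell of $v$ is on the diagonal, then the first condition holds only when $g_h$ is in the cell of $v$, so each of the two conditions holds at most once. In both cases some $h$ is not blocked.

For this $h$, let $w$ and $w_0$ be monitors in $g_h$ with $Z(w)=Z$ and $Z(w_0)=\emptyset$. Both are adjacent to $v$ in $G_0$, and neither of these edges is deleted. By~\eqref{eq:monitor},
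\[
\phi(Z)=\phi(\Gamma(w_0))-\phi(\Gamma(w))=0.\qedhere
\]
\end{proof}

We next describe the part of $U_v$ that matters. Write a vector of parameters as $u=(\alpha,\beta,u_1,\ldots,u_n)\in\R^{n+2}$. Let $\ell=(4,4,2,0,\ldots,0)$, and put
\[
\gamma(u)=-\tfrac13\bigl((q-2)\,\ell^Tu+2u_1\bigr).
\]
For a group $g=(i,j)$ in the cell $(\rho,\kappa)$, define $f_g(u)\in\R^V$ as follows. Give the variables the values
\begin{equation}\label{eq:values}
\xi_a(i',j')=
\begin{cases}
u_a & a\text{ odd and }i'=i+q,\\
u_a & a\text{ even and }j'=j+q,\\
0&\text{otherwise,}
\end{cases}
\end{equation}
and $\eta_a=\xi_a+\xi_{a+1}$. These values satisfy~\eqref{eq:system}.
\begin{itemize}
\item On a carrier, $f_g(u)$ is the value of its variable multiplied by the sign of the carrier.
\item On a monitor, $f_g(u)$ is zero.
\item On a free agent, $f_g(u)$ is $\alpha$ in the cells $(\rho,\kappa')$ with $\kappa'\ne\kappa$, is $\beta$ in the cells $(\rho',\kappa)$ with $\rho'\ne\rho$, is $\gamma(u)$ in the three groups of $(\rho,\kappa)$ other than $g$, and is zero elsewhere.
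\end{itemize}

The map $f_g$ is linear, and $f_g(u)$ vanishes on $\Gamma_0(g)$. The entries on the carriers of a variable cancel, except that those for $\xi_1$ add up to its value. Hence, for $\rho'\ne\rho$ and $\kappa'\ne\kappa$, the sums of $f_g(u)$ over the cells $(\rho,\kappa')$, $(\rho',\kappa)$ and $(\rho,\kappa)$ are respectively
\begin{equation}\label{eq:cells}
4\alpha+2u_1,\qquad 4\beta,\qquad -(q-2)\,\ell^Tu.
\end{equation}
The first two of these numbers add up to $\ell^Tu$. It follows that
\begin{equation}\label{eq:total}
\ip{f_g(u)}{\one}=\ell^Tu.
\end{equation}

\begin{lemma}\label{lem:hidden}
Let $v$ be any agent of the group $g$, and let $F_g$ be the image of $f_g$. Then $F_g\subseteq U_v$. The orthogonal complement of $F_g$ in $U_v$ is orthogonal to $\one$, and to $F_{g'}$ for every $g'$ linked to $g$.
\end{lemma}
\begin{proof}
The vector $f_g(u)$ vanishes on $\Gamma(v)\subseteq\Gamma_0(g)$. Let $w\in\Gamma(v)$ lie in the group $g'$. We claim that $f_g(u)$ has sum zero over $\Gamma_0(g')$. This is clear if $g'=g$. Otherwise $g'$ is linked to $g$. Then $\Gamma_0(g')$ contains the cell $(\rho,\kappa)$ and $q-2$ cells of each of the other two kinds in~\eqref{eq:cells}, which gives the claim.

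The set $\Gamma(w)$ is obtained from $\Gamma_0(g')$ by removing some monitors and at most one test. The vector $f_g(u)$ vanishes on monitors and has sum zero over every test. So its sum over $\Gamma(w)$ is zero, and $F_g\subseteq U_v$.

Now let $\phi\in U_v$. We will find $u$ such that $\psi=\phi-f_g(u)$ is orthogonal to $\one$, and to $F_{g'}$ whenever $g'$ is equal or linked to $g$. This will prove the second assertion.

\emph{Carriers.} By Lemma~\ref{lem:tests}, applied to the tests of the first type, each variable has a value which $\phi$ takes on its positive carriers and whose negative $\phi$ takes on its negative carriers. Each equation has a test that avoids $v$, so these values satisfy~\eqref{eq:system}.

The variables of the groups in $\Gamma_0(g)$ have value zero. Indeed, $v$ loses edges to carriers only if it is a monitor, and $Z(v)$ contains at most two carriers of any variable. So each of these variables has a carrier in $\Gamma(v)$.

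For odd $a$, the value of $\xi_a(i',j')$ depends only on $i'$. Unless $i'=i+q$, some group $(i',j')$ is equal or linked to $g$, and so this value is zero. The same argument applies to even $a$ and the second coordinate. Thus the values have the form~\eqref{eq:values}, which defines $u_1,\ldots,u_n$.

\emph{Cell sums.} By Lemma~\ref{lem:tests}, $\phi(\Mon(g'))=0$ for every group $g'$. If $g'$ is linked to $g$, then $\phi$ also vanishes on its carriers and on its free agent, so $\phi(g')=0$.

Let $b(\cdot,\cdot)$ denote the sum of $\phi$ over a cell. Let $w$ be a free agent in a cell $(\rho',\kappa')$ linked to $(\rho,\kappa)$. Then $w\in\Gamma(v)$, and so
\[
0=\phi(\Gamma(w))=\phi(V)-b(\rho,\kappa')-b(\rho',\kappa).
\]
This holds for all $\rho'\ne\rho$ and $\kappa'\ne\kappa$. Hence $b(\rho,\kappa')$ and $b(\rho',\kappa)$ are two constants, and we choose $\alpha$ and $\beta$ so that they equal $4\alpha+2u_1$ and $4\beta$. Then $\phi(V)=\ell^Tu$. By~\eqref{eq:cells} and~\eqref{eq:total}, $\phi$ and $f_g(u)$ have the same sum over every cell, including $(\rho,\kappa)$.

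\emph{Orthogonality.} We have shown that $\psi$ vanishes on all carriers, and has sum zero over the monitors of each cell and over the free agents of each cell. In particular $\psi\perp\one$. Let $g'$ be equal or linked to $g$. Then $\psi$ vanishes at the free agent of $g'$. A vector of $F_{g'}$ vanishes on monitors and, apart from that one agent, is constant on the free agents of each cell. It is therefore orthogonal to $\psi$.
\end{proof}

\subsection{The later iterations}
Define symmetric matrices $B$ and $C$ by their quadratic forms:
\begin{align}
u^TBu&=8\alpha\beta+8\sum_{a=1}^{n-1}u_au_{a+1},\label{eq:B}\\
u^TCu&=4(q-1)(\alpha^2+\beta^2)-8\alpha\beta\notag\\
&\qquad+3\gamma(u)^2+\sum_{a=1}^nc_au_a^2,\label{eq:C}
\end{align}
where $c_1=18q$, $c_n=16q$, and $c_a=24q$ for $1<a<n$. Note that
\begin{equation}\label{eq:Clower}
u^TCu\ge4(q-2)(\alpha^2+\beta^2)+16q\sum_au_a^2,
\end{equation}
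while $|u^TBu|\le4(\alpha^2+\beta^2)+8\sum_au_a^2$. So
\begin{equation}\label{eq:third}
|u^TBu|\le\tfrac13\,u^TCu,
\end{equation}
and both $C$ and $P=C+B$ are positive definite.

\begin{lemma}\label{lem:gram}
For every $g$ we have $\|f_g(u)\|^2=u^TPu$. If $g$ and $g'$ are linked, then $\ip{f_g(u)}{f_{g'}(u')}=u^TBu'$.
\end{lemma}
\begin{proof}
The free agents contribute $4(q-1)(\alpha^2+\beta^2)+3\gamma(u)^2$ to $\|f_g(u)\|^2$. The variable $\xi_a$ equals $u_a$ in $2q$ groups, so its carriers contribute $8qu_a^2$, or $10qu_1^2$ when $a=1$. The variable $\eta_a$ is supported on a row and a column of groups, which meet in one group. Its carriers contribute $8qu_a^2+8qu_{a+1}^2+8u_au_{a+1}$. These terms add up to $u^TPu$.

Let $g=(i,j)$ and $g'=(i',j')$ lie in linked cells $(\rho,\kappa)$ and $(\rho',\kappa')$. The supports of $f_g(u)$ and $f_{g'}(u')$ can meet only in the cells $(\rho,\kappa')$ and $(\rho',\kappa)$.

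In $(\rho,\kappa')$ the free agents contribute $4\alpha\beta'$. The carriers there receive only the odd $u_a$ from $f_g(u)$, and only the even $u'_a$ from $f_{g'}(u')$. So the only carriers that contribute are those of the variables $\eta_a(i+q,j'+q)$. They give $4u_au'_{a+1}$ for odd $a$ and $4u_{a+1}u'_a$ for even $a$. The cell $(\rho',\kappa)$ gives the same terms with $u$ and $u'$ exchanged. The total is $u^TBu'$.
\end{proof}

The point of the construction is that these inner products do not depend on the choice of the linked groups. Put $K=P^{-1}B$.

\begin{lemma}\label{lem:dynamics}
For each $t\ge2$ there is a polynomial $p_t$ of degree at most $t-2$, with $p_t(1)=1$, such that for every group $g$ and every $v\in g$
\[
r_v(t)=f_g(u^{(t)}),\qquad u^{(t)}=p_t(K)P^{-1}\ell.
\]
\end{lemma}
\begin{proof}
Let $Q_v$ be the orthogonal projection onto $U_v$, and let $g'$ be linked to $g$. By Lemma~\ref{lem:hidden}, $Q_v$ acts on $\one$ and on $F_{g'}$ as the projection onto $F_g$. So by~\eqref{eq:total} and Lemma~\ref{lem:gram},
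\[
Q_v\one=f_g(P^{-1}\ell),\qquad Q_vf_{g'}(u)=f_g(Ku).
\]
The first identity proves the claim for $t=2$.

Let $t>2$, and assume the claim at all times $2\le t'<t$. The space $W_v(t)$ is the orthogonal sum of $W_v(2)$ and the span of the vectors $Q_v(\one-r_w(t'))$, for $w\in\Gamma(v)$ and $2\le t'<t$. Such a vector equals
\[
f_g(u^{(2)}-u^{(t')})\quad\text{or}\quad f_g(u^{(2)}-Ku^{(t')}),
\]
according to whether $w$ lies in $g$ or in a linked group. Both cases occur for every $v$, since $\Gamma(v)$ contains $v$ and the free agents of all linked groups.

Hence $r_v(t)=f_g(u^{(t)})$, where $u^{(t)}$ is the unique minimizer of $u^TPu$ over the affine hull of the vectors $u^{(t')}$ and $Ku^{(t')}$, $2\le t'<t$. This minimizer does not depend on $v$. Finally, an affine combination of the polynomials $p_{t'}(\lambda)$ and $\lambda p_{t'}(\lambda)$ has degree at most $t-2$ and equals one at $\lambda=1$.
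\end{proof}

\begin{lemma}\label{lem:slow}
For every agent $v$ and all $2\le t\le n+1$ we have $\Delta_v(t)\ge(8q)^{-2t}$. In particular $T(G)\ge n+2$.
\end{lemma}
\begin{proof}
Put $J=C^{-1}B$ and $z=C^{-1}\ell$. Then $P=C(I+J)$ and $K=(I+J)^{-1}J$. By Lemma~\ref{lem:dynamics},
\begin{equation}\label{eq:monic}
(I+J)^{t-1}u^{(t)}=\tilde p(J)z,
\end{equation}
where $\tilde p(\lambda)=(1+\lambda)^{t-2}p_t\bigl(\lambda/(1+\lambda)\bigr)$. This polynomial is monic of degree $t-2$, because $p_t(1)=1$.

The matrix $C$ consists of a block on the coordinates $(\alpha,\beta,u_1)$, followed by the diagonal entries $c_2,\ldots,c_n$. Hence $z$ has the form $(\alpha_0,\beta_0,z_1,0,\ldots,0)$. We first bound $|z_1|$ from below.

Put $\sigma=\ell^Tz=z^TCz$. For $u^*=(-1,-1,4,0,\ldots,0)$ we have $z^TCu^*=\ell^Tu^*=0$ and $\gamma(u^*)=-8/3$. By~\eqref{eq:C}, this gives
\[
-4(q-2)(\alpha_0+\beta_0)-8\gamma(z)+72qz_1=0.
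\]
Substituting $4(\alpha_0+\beta_0)=\sigma-2z_1$ and the definition of $\gamma$, we get
\[
5(q-2)\sigma+(222q+4)z_1=0.
\]
Hence $|z_1|\ge\sigma/75$. The Cauchy--Schwarz inequality gives $\sigma\ge(\ell^Tu)^2/u^TCu$ for every $u\ne0$. Taking $u=(1,0,\ldots,0)$,
\[
\sigma\ge\frac{16}{4(q-1)+\frac{16}3(q-2)^2}\ge\frac3{q^2}.
\]
Therefore $|z_1|\ge1/(25q^2)$.

Next, let $1\le a<n$, and suppose that $u_b=0$ for all $b>a$. By~\eqref{eq:B}, $(Ju)_{a+1}=4u_a/c_{a+1}$ and $(Ju)_b=0$ for all $b>a+1$. So only the leading term of $\tilde p$ contributes to the coordinate $u_{t-1}$ of $\tilde p(J)z$, and for $t\le n+1$
\begin{equation}\label{eq:top}
\bigl|(\tilde p(J)z)_{t-1}\bigr|=|z_1|\prod_{a=2}^{t-1}\frac4{c_a}\ge\frac{|z_1|}{(6q)^{t-2}}.
\end{equation}
Together with~\eqref{eq:monic}, this already shows that $u^{(t)}\ne0$.

To obtain the stated bound, put $\|u\|_C^2=u^TCu$. The matrix $J$ is self-adjoint for the corresponding inner product, and by~\eqref{eq:third} its norm is at most $1/3$. Combining~\eqref{eq:Clower}--\eqref{eq:top},
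\begin{align*}
\Delta_v(t)&\ge\tfrac23\|u^{(t)}\|_C^2\ge\tfrac23\bigl(\tfrac34\bigr)^{2(t-1)}\|\tilde p(J)z\|_C^2\\
&\ge\tfrac23\bigl(\tfrac34\bigr)^{2(t-1)}\,16q\,z_1^2\,(6q)^{-2(t-2)}\\
&=6q\,z_1^2\,(8q)^{-2(t-2)}\ge(8q)^{-2t}.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:lower}
Let $1\le m<N/2$. Then
\[
T^*(N,m)\ge\max\{2,\ m^2/(2200N)\}.
\]
If $m^2\ge4400N$, then there is a graph on $N$ agents, each of whom misses at most $m$ others, in which $\Delta_v(t)\ge(m/(28N))^{2t}$ for every $v$ and all $2\le t\le m^2/(2200N)$.
\end{theorem}
\begin{proof}
The complete graph with one edge removed has $T\ge2$. This settles the case $m^2<4400N$.

Otherwise put $q=\lceil3N/m\rceil$ and $n=\lfloor N/(176q^2)\rfloor$. Since $N/m>2$, we have $7\le q\le3.5N/m$. So
\[
n+1>\frac{N}{176q^2}\ge\frac{m^2}{2200N}\ge2,
\]
and in particular $n\ge2$. The graph $G$ constructed above has the required properties, by Lemmas~\ref{lem:degree} and~\ref{lem:slow}.
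\end{proof}

\section{Symmetry}
The networks of the previous section are not regular, whereas the simulations in~\cite{MOT} were run on regular graphs. Here we prove a weaker, but still unbounded, lower bound for graphs with a great deal of symmetry.

A graph is \emph{arc-transitive} if its automorphisms act transitively on the ordered pairs of neighbors. The link between the number of distinct eigenvalues and polynomials that produce the all-ones matrix goes back to Hoffman~\cite{Hoffman}, and it is used in~\cite{HJOV} to design averaging protocols. On an arc-transitive graph, Bayesian agents are forced to use such a polynomial.

\begin{lemma}\label{lem:arc}
If $G$ is connected and arc-transitive, and its adjacency matrix $A$ has $\nu$ distinct eigenvalues, then $T(G)\ge\nu-1$.
\end{lemma}
\begin{proof}
Let $d$ be the degree. We show by induction that there are polynomials $\pi_t$ of degree at most $t$ with $\one-r_v(t)=\pi_t(A)e_v$ for all $v$. For $t=0$ take $\pi_0=1$.

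Assume the claim up to time $t$, and fix $v$. The vector $\one-r_v(t+1)$ is a linear combination of the vectors $\pi_{t'}(A)e_w$ with $w\in\Gamma(v)$ and $t'\le t$. It is invariant under the automorphisms that fix $v$, so we may average the combination over them. Averaging commutes with $A$, fixes $e_v$, and sends $e_w$ to $Ae_v/d$ for each neighbor $w$. This yields a polynomial $\pi_{t+1}$ for $v$. By vertex-transitivity the same polynomial serves every agent.

At $t=T(G)$ the matrix $\pi_t(A)$ is the all-ones matrix. So $\pi_t$ is not zero, and it vanishes at the $\nu-1$ eigenvalues other than $d$, whose eigenvectors are orthogonal to $\one$.
\end{proof}

\begin{theorem}\label{thm:sym}
There is a sequence of arc-transitive graphs with $N\to\infty$, diameter two and degree $(1-o(1))N$, for which $T(G)\ge N^{1/(3\ln\ln N)}$.
\end{theorem}
\begin{proof}
For large $k$, the prime number theorem provides distinct primes $a_1,\ldots,a_k$ in $[k^2,2k^2)$. Let $V=\prod_i\{0,\ldots,a_i\}$, and join two agents if they differ in every coordinate. This graph has diameter two. Permuting the symbols in each coordinate shows that it is arc-transitive. Its degree is
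\[
N\prod_i\Bigl(1-\frac1{a_i+1}\Bigr)\ge\Bigl(1-\frac1k\Bigr)N.
\]
The adjacency matrix is the tensor product of those of $k$ cliques. Its eigenvalues are therefore $(-1)^{k-|H|}\prod_{i\in H}a_i$ for $H\subseteq\{1,\ldots,k\}$, and these $2^k$ numbers are distinct. By Lemma~\ref{lem:arc}, $T(G)\ge2^k-1$.

Since $k^{2k}\le N\le(2k^2)^k$, we have $k=(\frac12+o(1))\ln N/\ln\ln N$. The claim follows because $(\ln2)/2>1/3$.
\end{proof}

\section{Future research directions}
Our bounds determine the worst-case convergence time, up to a constant, when $d^*\ge N/2$. We have not tried to optimize this constant. Our lower bounds are at most linear in $N$, so they do not bear on the separate conjecture in~\cite{MOT} that $O(N)$ iterations suffice on all graphs.

For symmetric networks a wide gap remains between Theorem~\ref{thm:sym} and the linear upper bound. The construction behind Theorem~\ref{thm:lower} relies on agents having different roles, and so does not help to close it.

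\begin{open}
Is $T(G)\le N^{o(1)}$ for all arc-transitive graphs of degree at least $N/2$?
\end{open}

\end{document}
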